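# A short proof of the Burer–Anstreicher–Dür decomposition of 5 × 5 doubly nonnegative matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly nonnegative (DNN) matrix is called CP-irreducible if no nonzero completely positive (CP) matrix can be subtracted from it without leaving the DNN cone. Burer, Anstreicher and Dür proved that the nonzero CP-irreducible matrices of order 5 are exactly the extreme DNN matrices that are not CP. Consequently, every 5 × 5 DNN matrix that is not CP is a CP matrix plus one extreme matrix. We give a short, self-contained proof. We: (i) exclude ranks 4 and 5 by considering a single null vector; (ii) handle the remaining ranks by determining the signs in a 5 × 3 factor; and (iii) recover the classification of the extreme 5 × 5 DNN matrices, on which the original proof relies, as a consequence.

*AMS classification:* 15B48, 15A23, 90C22

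*Keywords:* Completely positive matrices; Doubly nonnegative matrices; Extreme rays

## 1. Introduction

Many hard quadratic optimization problems can be posed as linear problems over the cone of completely positive matrices [3], and a standard relaxation replaces this cone by the doubly nonnegative cone. It is therefore useful to know how far apart the two cones are.

Write $\mathcal S_n$ for the real symmetric matrices of order $n$, $X\geqslant 0$ for entrywise nonnegativity, and $X\succeq 0$ for positive semidefiniteness. The completely positive (CP) and doubly nonnegative (DNN) cones are

$$\mathcal C_n:=\{NN^T : N\geqslant 0 \text{ has } n \text{ rows}\},\qquad \mathcal D_n:=\{X\in\mathcal S_n : X\succeq 0,\ X\geqslant 0\}.$$

Both are closed convex cones, and $\mathcal C_n\subseteq\mathcal D_n$; see [1]. They coincide for $n\leqslant 4$ and differ from $n=5$ on [8].

Following Burer, Anstreicher and Dür [4], we call $X\in\mathcal D_n$ *CP-reducible* if $X-Y\in\mathcal D_n$ for some nonzero $Y\in\mathcal C_n$, and *CP-irreducible* otherwise. A nonzero $X\in\mathcal D_n$ is *extreme* if $X=A+B$ with $A,B\in\mathcal D_n$ forces $A$ to be a multiple of $X$. An extreme matrix that is not CP is *extremely bad*. The main theorem of [4], Corollary 2 there, says that a nonzero $X\in\mathcal D_5$ is CP-irreducible exactly when it is extremely bad, and that every matrix in $\mathcal D_5\setminus\mathcal C_5$ is the sum of a CP matrix and one extremely bad matrix. (The zero matrix is trivially CP-irreducible and is tacitly excluded in [4].)

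The only earlier proof of which we are aware is the one in [4]. It starts from the classification of the extreme matrices of $\mathcal D_5$ by Hamilton-Jester and Li [7], parameterizes the extremely bad ones, and shows that a sum of two of them is CP-reducible unless they are proportional. When the two graphs differ, this is done by examining the eleven possible positions of one 5-cycle relative to another. When the graphs agree, it is done by Farkas' lemma, the symbolic inversion of $3\times3$ matrices, and a comparison of the parameters one after another. Related work on order 5 includes the Schur complement conditions of Berman and Xu [2] and the description of the extremely bad matrices through self-dual pentagonal cones by Gouveia and Lourenço [5].

Our proof never writes a matrix as a sum of extreme matrices. We show directly that CP-irreducibility forces the rank to be 3 and the graph to be a 5-cycle. The argument uses only elementary linear algebra and compactness. In particular, it assumes neither the classification in [7] nor the equality $\mathcal C_4=\mathcal D_4$.

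In Section 2 we check that a matrix in $\mathcal D_5$ of rank 3 whose graph is a 5-cycle is extremely bad. In Section 3 we give two sufficient conditions for CP-reducibility in any order. Section 4 contains the new step, Theorem 1, and deduces the theorem of [4] as Corollary 1.

Our notation is as follows. The $i$th column of $X$ is $X_{\cdot i}$, the $i$th unit vector is $e_i$, and the support of a vector $f$ is $\operatorname{supp}(f):=\{i: f_i\neq 0\}$. The graph $G(X)$ of $X\in\mathcal S_n$ has vertices $1,\dots,n$, with distinct $i$ and $j$ adjacent when $X_{ij}\ne0$. We say that $X$ is *cyclic* if $G(X)$ is an $n$-cycle. A *clique* is a set of pairwise adjacent vertices; a single vertex counts as a clique. Renumbering indices always means permuting the rows and columns of $X$ simultaneously, which affects none of the properties under discussion.

## 2. Cyclic matrices of rank 3 in $\mathcal D_5$

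We begin with the easy direction. The following fact is known [7, Theorem 3.2], and we prove it to keep the paper self-contained. The proof specializes an argument used by Gouveia and Lourenço for slack matrices [5, Lemma 4.5 and Theorem 4.7].

**Lemma 1.** *If $X\in\mathcal D_5$ is cyclic and has rank 3, then $X$ is extremely bad.*

**Proof.** Renumber so that $G(X)$ is the cycle 1–2–3–4–5–1, and read indices modulo 5. Let $X=A+B$ with $A,B\in\mathcal D_5$. Since $A,B\geqslant0$, the matrix $A$ vanishes wherever $X$ does. Since $A,B\succeq0$, we have $\operatorname{Null}(X)\subseteq\operatorname{Null}(A)$, and so $\operatorname{Range}(A)\subseteq\operatorname{Range}(X)$.

Fix $i$, and consider the map $f\mapsto(f_{i+2},f_{i+3})$ from the 3-dimensional space $\operatorname{Range}(X)$ to $\mathbb R^2$. It sends $X_{\cdot,i+1}$ and $X_{\cdot,i-1}$ to positive multiples of $(1,0)$ and $(0,1)$, so its kernel is a line. This line contains both $X_{\cdot i}\neq0$ and $A_{\cdot i}$. Hence $A_{\cdot i}=\lambda_iX_{\cdot i}$ for some $\lambda_i$. By symmetry,

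$$\lambda_iX_{i,i+1}=A_{i,i+1}=\lambda_{i+1}X_{i,i+1},$$

so all the $\lambda_i$ are equal. Thus $X$ is extreme.

A CP matrix is a sum of rank-1 DNN matrices, so an extreme CP matrix has rank 1. Therefore $X\notin\mathcal C_5$. □

## 3. Two tests for CP-reducibility in $\mathcal D_n$

The first test is the sufficiency half of [4, Theorem 4]. Its proof takes only a few lines.

**Lemma 2.** *Let $X\in\mathcal D_n$. If $\operatorname{Range}(X)$ contains a nonzero vector $f\geqslant0$ whose support is a clique of $G(X)$, then $X$ is CP-reducible.*

**Proof.** Write $f=Xw$. The Cauchy–Schwarz inequality gives $(x^Tf)^2\leqslant(x^TXx)(w^TXw)$ for all $x$, so $X-\varepsilon ff^T\succeq0$ for small $\varepsilon>0$. This implies $X_{ii}>0$ for $i\in\operatorname{supp}(f)$. Together with the clique condition, it follows that $X_{ij}>0$ whenever $f_if_j>0$. Hence also $X-\varepsilon ff^T\geqslant0$ for small $\varepsilon>0$. □

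The second test disposes of the two highest ranks.

**Lemma 3.** *A nonzero $X\in\mathcal D_n$ with $\operatorname{rank}(X)\geqslant n-1$ is CP-reducible.*

**Proof.** Let $z$ span $\operatorname{Null}(X)$, with $z=0$ if $X$ is nonsingular, so that $\operatorname{Range}(X)=z^\perp$. Choose $i$ with $X_{ii}>0$. If $z_i=0$, apply Lemma 2 with $f=e_i$. Otherwise the sum

$$\sum_j X_{ij}z_iz_j=z_i(Xz)_i=0$$

has a positive term at $j=i$, so some $j$ satisfies $X_{ij}>0$ and $z_iz_j<0$. Apply Lemma 2 with $f=|z_j|e_i+|z_i|e_j\in z^\perp$. □

## 4. The CP-irreducible matrices in $\mathcal D_5$

By Lemma 3, a CP-irreducible matrix of order 5 is the Gram matrix of five vectors in $\mathbb R^3$. Rotating Gram vectors is a classical device in this subject; see Gray and Wilson [6]. The normalization below, which puts two orthogonal vectors on coordinate axes, is used in the proof of [4, Theorem 3] for matrices already known to be cyclic. We apply it before the graph is known, and then use Lemma 2 to find the graph.

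**Theorem 1.** *Every nonzero CP-irreducible $X\in\mathcal D_5$ is cyclic and has rank 3.*

**Proof.** By Lemma 3, we can write $X=VV^T$ with $V\in\mathbb R^{5\times3}$. Since $\operatorname{Range}(V)=\operatorname{Range}(X)$, Lemma 2 gives:

$$\text{if } 0\ne f\geqslant0 \text{ and } f\in\operatorname{Range}(V), \text{ then } X_{ij}=0 \text{ for some distinct } i,j\in\operatorname{supp}(f). \tag{1}$$

Taking for $f$ a nonzero column of $X$, we see that $V$ has two nonzero orthogonal rows. Renumber them as rows 1 and 2. After multiplying $V$ on the right by an orthogonal matrix, we have

$$V=(a,\ b,\ c)=\begin{pmatrix}a_1&0&0\\0&b_2&0\\a_3&b_3&c_3\\a_4&b_4&c_4\\a_5&b_5&c_5\end{pmatrix}\qquad(a_1>0,\ b_2>0).$$

Because $X_{\cdot1}=a_1a$ and $X_{\cdot2}=b_2b$, the columns $a$ and $b$ are nonnegative. The column $c$ has entries of both signs, since otherwise $X=aa^T+bb^T+cc^T$ would be a nonzero CP matrix, and hence CP-reducible. As $c$ has at most three nonzero entries, one of the two signs occurs exactly once. Replacing $c$ by $-c$ and renumbering $3,4,5$ if necessary, we may assume that

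$$c_3>0,\qquad c_4\leqslant0,\qquad c_5\leqslant0 .$$

Now consider

$$f:=c_3a-a_3c=(c_3a_1,\ 0,\ 0,\ c_3a_4-a_3c_4,\ c_3a_5-a_3c_5)^T.$$

This vector is nonzero and nonnegative, and its support lies in $\{1,4,5\}$. For $k,l\in\{1,4,5\}$ we have $b_kb_l\geqslant0$ and $c_kc_l\geqslant0$, so $X_{kl}\geqslant a_ka_l$. By (1), some $i\in\operatorname{supp}(f)$ therefore has $a_i=0$. Then $i\neq1$ and $0<f_i=-a_3c_i$. Thus

$$a_3>0,\qquad\text{and}\qquad a_i=0,\ c_i<0\ \text{ for some } i\in\{4,5\}.$$

The same argument applied to $c_3b-b_3c$, whose support lies in $\{2,4,5\}$, gives

$$b_3>0,\qquad\text{and}\qquad b_j=0,\ c_j<0\ \text{ for some } j\in\{4,5\}.$$

From $0\leqslant X_{3i}=b_3b_i+c_3c_i$ we get $b_i>0$, and from $0\leqslant X_{3j}=a_3a_j+c_3c_j$ we get $a_j>0$. In particular $i\ne j$, so we may renumber to have $i=4$ and $j=5$. The sign of every entry of $V$ is now known, and we can read off all but two of the signs above the diagonal of $X$:

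$$V=\begin{pmatrix}+&0&0\\0&+&0\\+&+&+\\0&+&-\\+&0&-\end{pmatrix},\qquad
X=VV^T=\begin{pmatrix}+&0&+&0&+\\0&+&+&+&0\\+&+&+&X_{34}&X_{35}\\0&+&X_{34}&+&+\\+&0&X_{35}&+&+\end{pmatrix}.$$

Applying (1) to $a$, whose support is $\{1,3,5\}$, gives $X_{35}=0$. Applying it to $b$, whose support is $\{2,3,4\}$, gives $X_{34}=0$. So $G(X)$ is the cycle 1–3–2–4–5–1. The first three rows of $V$ are linearly independent, so $\operatorname{rank}(X)=3$. □

Lemma 1 and Theorem 1 together yield the theorem of Burer, Anstreicher and Dür.

**Corollary 1** ([4, Corollary 2]). *For a nonzero $X\in\mathcal D_5$, the following are equivalent:*

(i) *$X$ is CP-irreducible;*

(ii) *$X$ is cyclic and has rank 3;*

(iii) *$X$ is extremely bad.*

*Furthermore, each $X\in\mathcal D_5\setminus\mathcal C_5$ can be written as $X=Y+Z$ with $Y\in\mathcal C_5$ and $Z$ extremely bad.*

**Proof.** Theorem 1 is (i) ⇒ (ii), and Lemma 1 is (ii) ⇒ (iii). For (iii) ⇒ (i), suppose that $X$ is extreme and that $X-Y\in\mathcal D_5$ with $0\ne Y\in\mathcal C_5$. Then $Y$ is a positive multiple of $X$, so $X$ is CP.

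Now let $X\in\mathcal D_5\setminus\mathcal C_5$. The set $\{Y\in\mathcal C_5: X-Y\in\mathcal D_5\}$ is closed and contains $0$. It is bounded because its elements satisfy $0\leqslant Y\leqslant X$ entrywise. Choose $Y$ in this set with the largest trace, and put $Z:=X-Y$. Then $Z\neq0$ because $X\notin\mathcal C_5$. Moreover $Z$ is CP-irreducible: a nonzero CP matrix that could be subtracted from $Z$ could be added to $Y$, increasing its trace. By (i) ⇒ (iii), $Z$ is extremely bad. □

Two earlier results follow at once. First, the extreme CP matrices are the rank-1 matrices of $\mathcal D_5$, so (ii) ⇔ (iii) recovers the classification from [7]: a matrix in $\mathcal D_5$ is extreme if and only if it has rank 1, or is cyclic of rank 3. Second, a cyclic DNN matrix has a positive diagonal, so the decomposition in Corollary 1 shows that a matrix in $\mathcal D_5$ with a zero row must be CP. Bordering with zeros then gives the equality $\mathcal C_n=\mathcal D_n$ for $n\leqslant4$ from [8].

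## References

[1] A. Berman, N. Shaked-Monderer, Completely Positive Matrices, World Scientific, 2003.

[2] A. Berman, C. Xu, 5 × 5 completely positive matrices, Linear Algebra Appl. 393 (2004) 55–71.

[3] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, Math. Program. 120 (2009) 479–495.

[4] S. Burer, K.M. Anstreicher, M. Dür, The difference between 5 × 5 doubly nonnegative and completely positive matrices, Linear Algebra Appl. 431 (2009) 1539–1552.

[5] J. Gouveia, B.F. Lourenço, Self-dual polyhedral cones and their slack matrices, arXiv:2207.11747, version of March 2023.

[6] L.J. Gray, D.G. Wilson, Nonnegative factorization of positive semidefinite nonnegative matrices, Linear Algebra Appl. 31 (1980) 119–127.

[7] C.L. Hamilton-Jester, C.-K. Li, Extreme vectors of doubly nonnegative matrices, Rocky Mountain J. Math. 26 (1996) 1371–1383.

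[8] J.E. Maxfield, H. Minc, On the matrix equation $X'X=A$, Proc. Edinburgh Math. Soc. (2) 13 (1962) 125–129.
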